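# A Size-Free Approach to Error Analysis in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing error bounds for inference in Bayesian networks grow with the network, whether the errors lie in its parameters or in the arithmetic. We show that unbiased errors do not accumulate at all. First, when every table is perturbed, the probability of any event is no more dispersed than a single parameter of the same value under Gaussian noise. Relative noise σ therefore causes relative error of order σ√ℓ in an event of probability $e^{-\ell}$, as long as σ²ℓ is small. Second, we run the two-pass differential algorithm on a logarithmic grid of spacing δ with stochastic rounding. The probability of evidence and each first partial derivative then have relative variance at most $e^{2\delta\ell}-1$. Both results rest on sharp inequalities, and neither depends on the size, depth or treewidth of the network.

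## 1 Introduction

Take the network A → B in Table 1, for which Pr(b) = .59, and suppose that all three of its free parameters are slightly wrong. Darwiche's differential approach [8] compiles the network into a polynomial 𝓕, whose partial derivatives give the effect of each error on Pr(b).

| Parameter | Value | Error | Derivative | Effect |
|---|---|---|---|---|
| Pr(a) | .3 | ±.03 | −.7 | ±.021 |
| Pr(b ∣ a) | .1 | ±.01 | .3 | ±.003 |
| Pr(b ∣ ā) | .8 | ±.02 | .7 | ±.014 |

*Table 1: Parameter errors and their first-order effects.*

The effects total .038 if their signs agree, and have standard deviation .025 if the signs are independent. With n tables and errors of size σ, one would guess a total of σn in the first case and σ√n in the second. Rounding errors invite the same guesses. Either would make the answers of a large enough network meaningless.

We show that errors behave much better than this. Write ℓ = ln(1/p) for the *surprise* of an event of probability p.

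1. **Parameters.** If each row of each table is perturbed within a certain Gaussian envelope, then every probability defined by the network stays within an envelope of the same width. Biases add in quadrature, and unbiased noise does not add at all (Theorem 2).

2. **Derivatives.** The squared relative sensitivities of all tables sum to at most 5ℓ. The first derivatives of 𝓕 predict the joint effect of noise in all tables, with a remainder that does not depend on n (Theorem 3).

3. **Arithmetic.** Evaluating and differentiating 𝓕 to relative error ε needs only log₂(ℓ/ε²) + O(1) bits of precision (Theorem 4).

For example, the following hold in every network, for evidence of probability at least 10⁻⁶:

- independent unbiased errors of 1% in all parameters leave Pr(**e**) with a relative standard deviation below 9%;
- so does rounding every sum, as in Section 5, on a grid of relative spacing 2⁻¹².

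Section 2 defines perturbations and shows that three standard error models fit the definition. Section 3 gives the theorem on parameters and its consequences for queries. Section 4 treats derivatives, Section 5 treats arithmetic, and Section 6 concludes. All proofs are in the appendix.

## 2 Perturbed Quantifications of Bayesian Networks

This section sets up a measure of error that applies equally to a parameter and to a query.

We use the notation of [8]. The variables X₁, …, Xₙ are listed with parents before children. A quantification Θ gives a value $\theta_{\mathbf f}=\Pr(x\mid \mathbf u)$ to each family instantiation **f** = x**u**. The polynomial

$$\mathcal F=\sum_{\mathbf x}\prod_{\mathbf f\sim\mathbf x}\theta_{\mathbf f}\prod_{x\sim\mathbf x}\lambda_x$$

is linear in the parameters of each table. When the indicators $\lambda_x$ are set according to evidence **e**, it satisfies

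$$\mathcal F=\Pr(\mathbf e),\qquad \partial\mathcal F/\partial\lambda_x=\Pr(x,\mathbf e-X),\qquad \theta_{\mathbf f}\,\partial\mathcal F/\partial\theta_{\mathbf f}=\Pr(\mathbf f,\mathbf e).$$

Here **e** − X is **e** with any finding on X removed. An *event* is any set of complete instantiations.

Let Φ be the standard normal distribution function and G a standard normal variable. For p ∈ [0,1] and μ, τ ≥ 0, put

$$p^{+\mu}=\Phi\big(\Phi^{-1}(p)+\mu\big),\qquad Z_\tau(p)=\Phi\big(\sqrt{1+\tau^2}\,\Phi^{-1}(p)+\tau G\big).$$

Both operations leave 0 and 1 fixed. The first shifts p on the probit scale. The second adds noise on that scale, centered so that $\mathbb E Z_\tau(p)=p$. For random variables, we write P ≼ Q if 𝔼(P − t)₊ ≤ 𝔼(Q − t)₊ for all real t.

**Definition 1** *A random number P ∈ [0,1] is (μ, τ)-close to p if*

$$P\preceq Z_\tau(p^{+\mu})\quad\text{and}\quad 1-P\preceq Z_\tau\big((1-p)^{+\mu}\big).$$

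We call μ the bias and τ the noise. For μ = 0, the definition says that 𝔼P = p and that $\mathbb E\varphi(P)\le\mathbb E\varphi(Z_\tau(p))$ for every convex φ. For τ = 0, it says that P is within μ of p on the probit scale.

**Definition 2** *A random quantification Θ′ is a perturbation of Θ with biases μ₁, …, μₙ and noise τ if the following holds for every i, parent instantiation **u** and set S of values of Xᵢ. Conditionally on the perturbed tables of X₁, …, Xᵢ₋₁, the number θ′(S | **u**) is (μᵢ, τ)-close to θ(S | **u**).*

The rows of one table may depend on each other arbitrarily. The law of a table's error may also depend on the errors in earlier tables.

**Theorem 1 (Error Models)** *Each of the following is a perturbation.*

1. *Bounded noise: given the earlier tables, each $\theta'_{\mathbf f}$ has mean $\theta_{\mathbf f}$, and $|\theta'_{\mathbf f}-\theta_{\mathbf f}|\le\sigma\theta_{\mathbf f}$ with σ < 1. Here μᵢ = 0 and τ = tan(πσ/2).*

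2. *Dirichlet uncertainty: the rows are independent Dirichlet vectors with means Θ, and all hyperparameters are at least a ≥ 1. Here μᵢ = 0 and τ² = π/(2a).*

3. *Log-odds noise: the variables are binary, and independent N(0, σ²) noise is added to the log-odds of each row. Here τ = σ√(π/8) and μᵢ = στ/2. If each row is recentered to have the correct mean, then μᵢ = 0.*

The first model includes randomized rounding of parameters. The second is the setting of the Bayesian error bars of Van Allen, Greiner and Hooper [20]. The third is the noise used in the experiments of Henrion et al. [11].

## 3 Probabilistic Queries under Perturbation

We now show that the condition which Definition 2 places on single rows passes to every event. Let Pr′ be the distribution given by Θ′.

**Theorem 2 (Closure)** *Let Θ′ be a perturbation of Θ with biases μ₁, …, μₙ and noise τ. For every event A,*

$$\Pr{}'(A)\ \text{ is }\ \Big(\sqrt{\mu_1^2+\dots+\mu_n^2},\ \tau\Big)\text{-close to }\Pr(A).$$

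The noise in the conclusion is the same τ as in the hypothesis. It cannot be lowered, since a network with one variable attains it.

The analytic input to the proof is Borell's Gaussian noise-stability inequality [2], and the induction is in the spirit of Mossel and Neeman's tensorization of it [13]. The case τ = 0 is known in another language: it is the composition theorem for Gaussian differential privacy [10].

From here on, ρ = τ/√(1+τ²), so ρ ≤ τ.

**Corollary 1 (Relative Error)** *Suppose that all biases are zero, and let* $\Pr(A)=e^{-\ell}$. *Then* Pr′(A) *has mean* Pr(A), *and*

$$\operatorname{Var}\big(\Pr{}'(A)/\Pr(A)\big)\le e^{2\rho^2\ell}-1 .$$

*For every t > 0, with probability at least* $1-2e^{-t}$,

$$\Big|\ln\frac{\Pr'(A)}{\Pr(A)}\Big|\le\Delta(\ell,t):=2\tau\sqrt{(1+\tau^2)\,\ell t}+\tau^2(\ell+t).$$

Applying this to the events (y, **e**) and **e** gives a bound for posteriors.

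**Corollary 2 (Posteriors)** *Suppose that all biases are zero, and let* $\Pr(y,\mathbf e)=e^{-\ell}$. *With probability at least* $1-4e^{-t}$,

$$\Big|\ln\frac{\Pr'(y\mid\mathbf e)}{\Pr(y\mid\mathbf e)}\Big|\le2\Delta(\ell,t).$$

The dependence on ℓ is necessary. Let a root Y have k binary children, let all parameters be 1/2, and observe every child, so that ℓ = (k+1) ln 2. Change each row of each child to (1 ± σ)/2 with independent signs. The posterior log-odds of Y is then a sum of 2k independent terms, with total variance at least 2kσ². What amplifies noise is thus the surprise of the evidence, and unobserved variables cost nothing further.

The standard structure-free bound is that of Chan and Darwiche [4]. It says that changing the log-odds of one parameter by d changes the log-odds of any query by at most d. That bound holds for all evidence and all errors, but using it on every table gives a total linear in n. Corollary 2 assumes unbiased errors and pays for the surprise of the evidence, and in return it removes n.

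Henrion et al. [11] observed that diagnosis tolerates noise in all parameters at once. Corollary 2 proves a general form of this insensitivity, although their noise levels are too large for our bounds to be numerically informative.

The error bars of [20] are asymptotic in the sample size for a fixed network. Theorem 1 and Corollary 1 give the finite-sample bound $e^{\pi\ell/a}-1$ on the relative posterior variance of any event. So hyperparameters of order ℓ/ε² give relative error ε, however many parameters there are.

The same results tell us how many bits a parameter needs.

**Corollary 3 (Stored Parameters)** *In a binary network, fix M events of probability at least* $e^{-\ell}$, *with ℓ ≥ 1, and let 0 < ε ≤ 1. Round the smaller entry of each row, independently and without bias, to b significant bits, where*

$$b\ge\log_2\!\big(\sqrt{\ell\ln 4M}\,/\,\varepsilon\big)+5 .$$

*With probability at least 1/2, all M probabilities are preserved within a factor* $e^{\pm\varepsilon}$.

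For instance, ½ log₂ log n + O(1) bits preserve, to any fixed accuracy, all single-variable marginals above a fixed threshold.

## 4 Bounds on Partial Derivatives

The algorithm of [8] computes all the derivatives $\partial\mathcal F/\partial\theta_{\mathbf f}$ in two passes. This section shows that few tables can have large derivatives, and that the first derivatives remain informative when all parameters move together.

A *direction* ξ assigns a number $\xi_{\mathbf f}$ to each parameter, with $|\xi_{\mathbf f}|\le\theta_{\mathbf f}$ and with sum zero in each row. Let

$$D_X=\sum_{\mathbf f}\xi_{\mathbf f}\,\partial/\partial\theta_{\mathbf f},$$

where the sum is over the table of X. For a set T of variables, let $D_T=\prod_{X\in T}D_X$.

**Theorem 3 (Total Sensitivity)** *Let* $\mathcal F=\Pr(\mathbf e)=e^{-\ell}$.

1. *For every direction,* $\sum_X(D_X\mathcal F/\mathcal F)^2\le5\ell$. *For every integer k with 1 ≤ k ≤ 4ℓ,*

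$$\sum_{|T|=k}(D_T\mathcal F/\mathcal F)^2\le(14\,\ell/k)^k .$$

2. *Let the tables receive independent bounded noise of size σ, with σ²(1+ℓ) ≤ 1/5. Then the remainder*

$$\Pr{}'(\mathbf e)-\Pr(\mathbf e)-\sum_{\mathbf f}(\theta'_{\mathbf f}-\theta_{\mathbf f})\frac{\partial\mathcal F}{\partial\theta_{\mathbf f}}$$

*has root mean square at most* $7\sigma^2(1+\ell)\Pr(\mathbf e)$.

The direction can be chosen separately in each table. Hence at most 5ℓ/s² tables admit a direction with $|D_X\mathcal F|\ge s\mathcal F$. This limits the number of good candidates in the parameter-tweaking problem of [8]. Part 1 is the network form of the level-k inequalities for Boolean functions, and it follows from the variance bound by the usual argument [16, Chapter 9].

## 5 Evaluating and Differentiating in Low Precision

We turn to the errors made by the inference algorithm itself. The first-order bound in [8] is $\epsilon\sum_i|\mathrm{pd}(i)\,\mathrm{val}(i)|$, where ϵ is the machine precision and pd(i) is the derivative of 𝓕 with respect to node i. On a chain of n variables this is of order nϵ Pr(**e**). Later worst-case analyses of such circuits also grow with the circuit [19]. General analyses of stochastic rounding replace n by √n [6]. We will remove the dependence on n.

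A *circuit* has addition nodes, binary multiplication nodes, and leaves that are indicators or nonnegative constants. The *scope* of a node is the set of variables whose indicators occur below it. A circuit is *decomposable* if the two children of each multiplication node have disjoint scopes. The circuits of size O(n exp(w)) that [8] obtains from an elimination order of width w are decomposable.

The derivative pass can be written as a circuit too. Put pd(root) = 1. For any other node j, pd(j) is a sum over the parents i of j. The term is pd(i) if i adds, and pd(i)·val(j′) if i multiplies j by j′. By induction from the root, pd(j) involves only variables outside the scope of j. So the two passes together form one decomposable circuit, at most a constant factor larger than the original.

We run this circuit as follows.

1. *Normalization, off-line.* Compute the value c(v) of each node with all indicators set to 1, and delete the nodes with c(v) = 0. Divide each remaining node by c(v), as in local normalization of sum-product networks [18]. Products stay products, sums become weighted averages, and nodes with empty scope become the constant leaf 1.

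2. *Representation.* Store values on the grid

$$\Gamma=\{0\}\cup\{(1-\delta)^j: j=0,1,2,\dots\}.$$

This is fixed-point arithmetic on logarithms, so products are exact.

3. *Rounding.* Replace each average by one of its two neighbors in Γ, using a fresh coin whose bias makes the result unbiased. Long averages may be split into binary ones, each of which is rounded.

The exact normalized value of the root is Pr(**e**). That of ∂𝓕/∂λₓ is Pr(**e** − X | x). That of $\partial\mathcal F/\partial\theta_{\mathbf f}$ is Pr(**e** | **f**), when Pr(**f**) > 0. Multiplying by the known constant c(v) recovers a derivative with the same relative error.

**Theorem 4 (Rounding)** *Let 0 < δ ≤ 1/4, and define q by* $(1-\delta)^q=1-2\delta$. *In any decomposable circuit, let a node have exact normalized value* $p=e^{-\ell}$ *and computed value V. Then*

$$\mathbb EV=p,\qquad \mathbb EV^{q}\le p^2,\qquad \operatorname{Var}(V/p)\le e^{2\delta\ell}-1 .$$

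By Chebyshev's inequality, a spacing δ of order ε²/ℓ gives any chosen derivative or posterior to relative error ε with probability .99. Here ℓ ≥ 1 bounds the surprise of the normalized values involved. The number of operations is still O(n exp(w)).

The middle inequality is sharp. Consider a chain X₀ → ⋯ → Xₙ in which X₀ is true. Each later variable is true with probability 1 − α if its parent is true, and is false otherwise. Observe that Xₙ is true, and eliminate variables from the end. The circuit starts from v = 1 and repeats

$$v\leftarrow(1-\alpha)v+\alpha\cdot0$$

n times. For α ≤ δ, each step moves one place down the grid with probability α/δ. Therefore

$$p=(1-\alpha)^n,\qquad \mathbb EV^q=(1-2\alpha)^n,\qquad \mathbb EV^2=(1-2\alpha+\alpha\delta)^n .$$

With α = ℓ/n and n → ∞, the ratio $\mathbb EV^q/p^2$ tends to 1 and the relative variance tends to $e^{\delta\ell}-1$.

The same chain shows why the rounding is random. Rounding to the nearest grid point returns V = 1 whenever α < δ/2, so it needs about log₂ n bits.

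This extremal computation is essentially Morris's approximate counter [12]. Theorem 4 says that no decomposable circuit has a worse q-th moment, however much it shares intermediate results. Sharing is the difficulty, because one rounding error can reach the root along many paths.

Theorem 2 does not apply here, since a rounding error depends on the values being averaged. The proof instead follows two copies of the computation, using a potential related to the spread functional of Paterson et al. [17]. The closest result we know is that of Sauerwald and Sun [21], who bound the additive effect of randomized rounding in load balancing independently of the number of rounds.

The two theorems can be combined, so that the weights also need only low precision.

**Corollary 4 (Rounded Weights)** *Suppose that the weight vectors of the averages receive independent bounded noise of size σ ≤ 1/2 before the circuit is run. With τ = tan(πσ/2), we have* 𝔼V = p *and*

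$$\operatorname{Var}(V/p)\le e^{2(\delta+\tau^2)\ell}-1 .$$

## 6 Conclusion

Under unbiased errors, the precision that a Bayesian network needs is set by the surprise of the query, and the size of the network plays no part. This holds for its parameters and for the arithmetic that evaluates and differentiates its polynomial. Both precisions need only O(log(ℓ/ε)) bits, which supports the use of compiled networks on primitive hardware proposed in [8].

The results have limits. Errors shared across tables, as with tied parameters, are covered only through the bias term of Theorem 2. Theorem 4 assumes exact rounding probabilities, and it counts the precision of the stored logarithms but not their range. We have not proved its analogue for floating-point arithmetic, where products must also be rounded.

## Appendix: Proofs

### A.1 Tools

Let γ be the standard Gaussian measure. Let Y and N be independent standard Gaussian vectors, and put Ξ = ρY + √(1−ρ²) N. Define

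$$J(p,\beta)=\mathbb P\big(\Xi_1\le\Phi^{-1}(p),\ Y_1\le\Phi^{-1}(\beta)\big).$$

With G = −Y₁, we have $Z_\tau(p)=\mathbb P(\Xi_1\le\Phi^{-1}(p)\mid Y)$. Hence, for all β and t,

$$J(p,\beta)-t\beta=\mathbb E\big[(Z_\tau(p)-t)\,\mathbf 1\{Y_1\le\Phi^{-1}(\beta)\}\big]\le\mathbb E(Z_\tau(p)-t)_+ .\tag{1}$$

We use five known facts.

- **(B)** For Borel sets B and C, ℙ(Ξ ∈ B, Y ∈ C) ≤ J(γ(B), γ(C)) [2].
- **(N)** For every vector v, $\gamma(B+v)\le\gamma(B)^{+\|v\|_2}$. This is the Neyman–Pearson lemma for a Gaussian shift.
- **(H)** Suppose that k ≥ 1 or k < 0, and that r = 1 + ρ²(k−1) > 0. Then $\mathbb EZ_\tau(p)^k\le p^{k/r}$ for p > 0. This is hypercontractivity [14] and its reverse [1], applied to the indicator of a half-line.
- **(C)** A density $e^{-U}$ on ℝ with U″ ≥ 1/τ² is the law of f(G) for some nondecreasing τ-Lipschitz f [3].
- **(S)** The function −(ln Φ)″ is positive and decreasing [15]. Its value at 0 is 2/π.

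**Lemma 1** *For every Borel set B,* $\mathbb P(\Xi\in B\mid Y)\preceq Z_\tau(\gamma(B))$.

*Proof.* Let P = ℙ(Ξ ∈ B | Y), and let C be the set of Y for which P > t. Then 𝔼(P − t)₊ = ℙ(Ξ ∈ B, Y ∈ C) − tγ(C). Apply (B) and then (1). ∎

The next lemma is the standard comonotonic bound [9].

**Lemma 2** *Let* $c_j\ge0$, *and let* $P_j\preceq f_j(G)$ *with each* $f_j$ *bounded, continuous and nondecreasing. Whatever the dependence among the* $P_j$, *we have* $\sum_jc_jP_j\preceq\sum_jc_jf_j(G)$.

*Proof.* Assume that some $c_j>0$, and fix t. We choose numbers $t_j$ with $\sum c_jt_j=t$. If $\sum c_jf_j(g)=t$ for some g, take $t_j=f_j(g)$. Otherwise the sum is always above t or always below t, and we take all $t_j\le\inf f_j$ or all $t_j\ge\sup f_j$, respectively. In each case

$$\Big(\sum c_jf_j(G)-t\Big)_+=\sum c_j\big(f_j(G)-t_j\big)_+ .$$

Also $(\sum c_jP_j-t)_+\le\sum c_j(P_j-t_j)_+$. Take expectations. ∎

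**Lemma 3** *If P = Φ(f(G)) with f nondecreasing and τ-Lipschitz, then P is (0, τ)-close to its mean p.*

*Proof.* Use the same G in $Z=Z_\tau(p)$. The difference Φ⁻¹(Z) − f(G) is nondecreasing in G. So Z − P changes sign at most once, from negative to positive, and it has mean zero. It therefore has nonnegative expectation on every set of the form {G > g}. The set C = {P > t} has this form, which gives

$$\mathbb E(P-t)_+=\mathbb E[(P-t)\mathbf 1_C]\le\mathbb E[(Z-t)\mathbf 1_C]\le\mathbb E(Z-t)_+ .$$

For 1 − P, apply the same argument to g ↦ −f(−g). ∎

### A.2 Proof of Theorem 1

Fix a row and a set S, and let P = θ′(S | **u**) and p = θ(S | **u**). The cases p = 0 and p = 1 are trivial.

*Bounded noise.* Write $\hat z=\min(z,1-z)$. Summing the hypothesis over S and over its complement gives $|P-p|\le\sigma\hat p$. Let C = {P > t} and β = ℙ(C). Since P − p has mean zero,

$$\mathbb E(P-t)_+=\mathbb E[(P-p)\mathbf 1_C]+(p-t)\beta\le\sigma\hat p\hat\beta+p\beta-t\beta .$$

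The function D(p, β) = J(p, β) − pβ vanishes on the boundary of the unit square. It is concave in each argument, because the partial derivatives of J are decreasing conditional probabilities.

Here ρ = sin(πσ/2), so Sheppard's formula gives D(½, ½) = arcsin(ρ)/(2π) = σ/4. Using concavity once in each argument,

$$D(p,\beta)\ge4\hat p\hat\beta\,D(\tfrac12,\tfrac12)=\sigma\hat p\hat\beta .$$

Thus 𝔼(P − t)₊ ≤ J(p, β) − tβ, and (1) applies. The same argument covers 1 − P.

*Dirichlet uncertainty.* Here P has a beta distribution with parameters α, β ≥ a. The density of Φ⁻¹(P) is proportional to $e^{-U}$, where

$$U(z)=z^2/2-(\alpha-1)\ln\Phi(z)-(\beta-1)\ln\Phi(-z).$$

One of z and −z is nonpositive, so (S) gives U″ ≥ 1 + 2(a−1)/π ≥ 2a/π. Apply (C) and Lemma 3.

*Log-odds noise.* The square [−|z|, |z|]² contains the disc of radius |z|. Comparing their Gaussian measures gives $\Phi(z)\Phi(-z)\le e^{-z^2/2}/4$. The derivative of the probit with respect to the log-odds is Φ(z)Φ(−z)/Φ′(z), which is therefore at most √(π/8). By Lemma 3, P is (0, τ)-close to 𝔼P.

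It remains to bound the bias. Let o be the original odds and let $h(g)=1/(1+oe^{\sigma g})$. The odds of 𝔼P equal

$$o\;\mathbb E[e^{\sigma G}h(G)]\,/\,\mathbb Eh(G).$$

This is at most $oe^{\sigma^2/2}$, because $e^{\sigma g}$ increases and h decreases. By symmetry it is at least $oe^{-\sigma^2/2}$. So the probits of 𝔼P and p differ by at most στ/2. ∎

### A.3 Proof of Theorem 2

For an instantiation h of X₁, …, Xᵢ, let g(h) be the probability of reaching A when h is completed using the later tables of Θ. Define g′(h) in the same way from Θ′. Put $\nu_i=(\sum_{j>i}\mu_j^2)^{1/2}$. We prove the following by downward induction on i.

> Conditionally on the first i perturbed tables, $g'(h)\preceq Z_\tau(g(h)^{+\nu_i})$ for every h of length i.

The case i = 0, applied to A and to its complement, is the theorem. For i = n, both sides are the same constant, 0 or 1.

Assume the claim for i. Fix h of length i − 1, and condition on the first i − 1 tables. Let θ and θ′ be the original and perturbed rows of Xᵢ selected by h. Number the values of Xᵢ as 1, …, d so that the numbers $a_x=g(hx)$ are nonincreasing, and put $a_{d+1}=0$. Let G₁ and G₂ be new independent standard normal variables.

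*Step 1.* We have $g'(h)=\sum_x\theta'_x\,g'(hx)$. Condition also on table i. The induction hypothesis and Lemma 2 give

$$g'(h)\preceq\sum_x\theta'_xZ_x,\qquad Z_x=\Phi\big(\sqrt{1+\tau^2}\,(\Phi^{-1}(a_x)+\nu_i)+\tau G_1\big).$$

The relation is preserved when we average over table i.

*Step 2.* We have $Z_1\ge\dots\ge Z_d\ge Z_{d+1}=0$. With $S_j=\{1,\dots,j\}$, summation by parts gives

$$\sum_x\theta'_xZ_x=\sum_j\theta'(S_j)\,(Z_j-Z_{j+1}).$$

Condition on G₁, and put $s_j=\theta(S_j)$. Definition 2 and Lemma 2 bound this sum, in the order ≼, by

$$R=\sum_jW_j\,(Z_j-Z_{j+1}),\qquad W_j=\Phi\big(\sqrt{1+\tau^2}\,(\Phi^{-1}(s_j)+\mu_i)+\tau G_2\big).$$

*Step 3.* Define a subset of the plane by

$$B=\bigcup_j\big\{z:\ \Phi^{-1}(a_{j+1})<z_1\le\Phi^{-1}(a_j),\ \ z_2\le\Phi^{-1}(s_j)\big\}.$$

The union is disjoint, so

$$\gamma(B)=\sum_j(a_j-a_{j+1})s_j=\sum_x\theta_xa_x=g(h).$$

Take Y = −(G₁, G₂) and v = (νᵢ, μᵢ). The coordinates of Ξ are independent given Y, so R = ℙ(Ξ ∈ B + v | Y). Since $\|v\|_2=\nu_{i-1}$, Lemma 1 and (N) give

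$$R\preceq Z_\tau(\gamma(B+v))\preceq Z_\tau\big(g(h)^{+\nu_{i-1}}\big).$$

This is the claim for i − 1. ∎

### A.4 Proofs of Corollaries 1 and 3

Let P = Pr′(A) and $p=e^{-\ell}$. We may assume that ℓ, τ > 0. By Theorem 2, P has mean p and is dominated by $Z_\tau(p)$ for all convex functions. So (H) holds with P in place of $Z_\tau(p)$.

For k ≥ 1 we have r ≥ 1, and (H) gives

$$\mathbb E(P/p)^k\le\exp\big(\ell\rho^2k(k-1)\big).$$

The case k = 2 is the variance bound.

For the upper tail, apply Markov's inequality with $k=\max\big(1,\sqrt{t/\ell}/\rho\big)$. It shows that ln(P/p) exceeds $2\rho\sqrt{\ell t}$ with probability at most $e^{-t}$, and this threshold is at most Δ(ℓ, t).

For the lower tail, put a = √ℓ, b = √t and

$$K=\frac{(a+\rho b)^2}{1-\rho^2},\qquad s=\frac{(1-\rho^2)\,b}{\rho\,(a+\rho b)},\qquad r=\frac{(1-\rho^2)\,a}{a+\rho b}.$$

Then K = ℓ + Δ(ℓ, t) and r = 1 − ρ²(1+s) > 0. Using (H) with k = −s,

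$$\mathbb P(P<e^{-K})\le e^{-sK}\,\mathbb EP^{-s}\le e^{-s(K-a^2/r)}=e^{-t}.$$

This proves Corollary 1.

In Corollary 3, the rounding is bounded noise with $\sigma=2^{1-b}$, where b is now the number of bits. Put t = ln 4M. Then $\tau\le2\sigma\le\varepsilon/(8\sqrt{\ell t})$, so Δ(ℓ, t) < ε. The total failure probability is at most $2Me^{-t}=1/2$. ∎

### A.5 Proof of Theorem 3

For bounded noise of size σ < 1, we have ρ ≤ πσ/2. Corollary 1 gives

$$\mathbb E\big(\Pr{}'(\mathbf e)/\mathcal F\big)^2\le\exp(\pi^2\sigma^2\ell/2).\tag{2}$$

*Part 1.* Add $\sigma\eta_X\xi$ to the table of each X, where the $\eta_X$ are independent uniform signs. Since 𝓕 is linear in each table,

$$\Pr{}'(\mathbf e)=\sum_T\sigma^{|T|}\Big(\prod_{X\in T}\eta_X\Big)D_T\mathcal F .$$

The terms are orthogonal. So the left side of (2) equals $\sum_T\sigma^{2|T|}(D_T\mathcal F/\mathcal F)^2$. Letting σ → 0 bounds the first-order sum by π²ℓ/2 ≤ 5ℓ. Taking σ² = 2k/(π²ℓ) < 1 bounds the k-th order sum by $(e\pi^2\ell/2k)^k\le(14\ell/k)^k$.

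*Part 2.* Expand $\Pr'(\mathbf e)=\sum_T\mathcal F_T$, where $\mathcal F_T$ is the term that is linear in the error of each table in T. These terms are orthogonal, and the remainder is the sum over |T| ≥ 2.

Choose c ≥ 1 with c²σ² = 1/(5(1+ℓ)). Multiplying all errors by c gives bounded noise of size cσ < 1, and it multiplies $\mathcal F_T$ by $c^{|T|}$. By (2),

$$\sum_{|T|\ge2}\mathbb E\mathcal F_T^2\le c^{-4}\big(e^{\pi^2/10}-1\big)\mathcal F^2\le49\,\sigma^4(1+\ell)^2\mathcal F^2 .\qquad∎$$

### A.6 Proof of Theorem 4

Put κ = q − 2, which is positive, and define

$$Q(a,b)=ab\,\max(a,b)^\kappa .$$

This function is convex in each argument, since it is the larger of $a^{1+\kappa}b$ and $ab^{1+\kappa}$.

**Lemma 4** *Let* $a_i\in\Gamma$, *let the* $w_i$ *be weights summing to 1, and let R be the rounded value of* $x=\sum_iw_ia_i$. *Then*

1. $\mathbb E\varphi(R)\le\sum_iw_i\varphi(a_i)$ *for every convex φ;*
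2. $\mathbb ER^{2+\kappa}\le\sum_{i,j}w_iw_j\,Q(a_i,a_j)$.

*Proof.* The case x = 0 is trivial. Otherwise x lies between consecutive grid points L = (1−δ)U and U. The affine function that agrees with φ at L and U is at most φ at every grid point. Its value at x is 𝔼φ(R), which proves part 1.

The definition of q gives

$$Q(L,L)+Q(U,U)=U^q\big((1-\delta)^q+1\big)=2(1-\delta)U^q=2Q(L,U).$$

Hence 𝔼Q(R, R) = 𝔼Q(R, R′), where R′ is an independent copy of R. Applying part 1 in each argument proves part 2. ∎

Let p(v) and V(v) be the exact and computed normalized values of node v. A *frontier* is a list of nodes with pairwise disjoint scopes. For any list K, let p(K) and V(K) be the products of the values of its entries.

For two frontiers A and B, form the bipartite graph that joins an entry of A to an entry of B when their scopes meet. A node that occurs in both lists gives two separate entries. Define

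$$\Psi(A,B)=V(A)\,V(B)\,\max_K V(K)^\kappa ,$$

where K ranges over the vertex covers of this graph. We claim that

$$\mathbb E\,\Psi(A,B)\le p(A)\,p(B).\tag{3}$$

Order the nodes with leaves first and children before parents. We use induction on the last node v that occurs in A or B.

*Case 1: v is a leaf.* Then all entries are leaves, with exact values in {0,1}. So Ψ ≤ V(A)V(B) = p(A)p(B).

In the other cases, v has nonempty scope, so it occurs at most once in each frontier. Replacing v by one of its children gives a frontier again. If v is a product, so does replacing it by both children.

*Case 2: v is a product.* Replace each occurrence of v by its two children. The products V(A), V(B), p(A) and p(B) do not change. Every old cover K becomes a new cover with the same value V(K), by making the same replacement in K. So Ψ does not decrease, and the induction hypothesis applies.

Now let v be an average of children $v_i$ with weights $w_i$. Condition on the coins of all earlier nodes. This fixes the values of the children of v and of every other entry. Write $A_i$ and $B_i$ for the frontiers with v replaced by $v_i$.

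*Case 3: v is an average that occurs in only one frontier, say A.* As a function of V(v), Ψ is a maximum of nonnegative multiples of $V(v)$ and $V(v)^{1+\kappa}$, so it is convex. Apply Lemma 4(1). Passing from the scope of v to that of $v_i$ can only delete edges, which can only increase the maximum over covers. So the conditional expectation of Ψ(A, B) is at most $\sum_iw_i\Psi(A_i,B)$. The induction hypothesis and $\sum_iw_i\,p(A_i)=p(A)$ give (3).

*Case 4: v is an average that occurs in both frontiers.* The scope of v is disjoint from that of every other entry of A and of B. So its two occurrences form an isolated edge. Since V(v) ≤ 1, an optimal cover needs only one end of this edge. Therefore

$$\Psi(A,B)=V(v)^{2+\kappa}\,\Psi_0 ,$$

where Ψ₀ is the potential of the remaining entries. In the graph of $A_i$ and $B_j$, the entries $v_i$ and $v_j$ can be adjacent only to each other. Therefore

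$$\Psi(A_i,B_j)\ge Q\big(V(v_i),V(v_j)\big)\,\Psi_0 .$$

By Lemma 4(2), the conditional expectation of Ψ(A, B) is at most $\sum_{i,j}w_iw_j\Psi(A_i,B_j)$. The induction hypothesis gives (3).

Taking A = B = (v) in (3) gives $\mathbb EV^q\le p^2$ at any node of nonempty scope, and the other nodes are constant. The same induction on a single frontier gives 𝔼V(A) = p(A), because products are exact and rounding is unbiased.

Finally, let κ′ = δ/(1−δ)². This is at most 2δ and less than 1, so

$$(1-\delta)^{2+\kappa'}\le(1-\delta)^2(1-\kappa'\delta)=1-2\delta .$$

Thus q ≤ 2 + 2δ, and 2/q ≥ 1 − δ. By Jensen's inequality,

$$\mathbb EV^2\le(\mathbb EV^q)^{2/q}\le p^{2-2\delta},$$

which is the variance bound. ∎

### A.7 Proof of Corollary 4

Give each average node an independent switch variable, which selects a child according to the weights. Assign truth values to the nodes as follows. A leaf has its own value, an average copies its selected child, and a product is the conjunction of its children.

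By decomposability, the two children of a product depend on disjoint sets of switches. So the probability that a node is true equals its exact normalized value. That value is therefore the probability of an event in the Bayesian network formed by the switches, whose parameters are the weights.

Let P be this value under the perturbed weights. Theorem 1 and Corollary 1 give 𝔼P = p and $\mathbb EP^2\le p^{2-2\tau^2}$. Theorem 4, applied conditionally on the weights, gives 𝔼V = p and $\mathbb EV^q\le\mathbb EP^2$. Since τ ≤ 1,

$$\mathbb EV^2\le p^{(2-2\tau^2)(1-\delta)}\le p^{2-2\tau^2-2\delta}.\qquad∎$$
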